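# The Electric Vehicle Touring Problem by Rounding Midpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

An electric vehicle with range $U$ must tour a set of cities, swapping batteries on the way, in the least total time. Liao, Lu and Shen gave approximation ratios for this problem with on-site and with off-site stations. We derive all of these ratios from one formula, which assigns each edge of a Christofides tour to a battery by rounding the position of its midpoint. Suppose that travel times are metric, every city has a station within $\alpha U$ for some $\alpha<1/2$, and no distance exceeds $(1-\alpha)U$. If every battery, including the first, costs between $b_{\min}$ and $b_{\max}$, and the algorithm chooses the origin, the ratio is $\frac{3(U+2\alpha U+2b_{\max})}{2(1-2\alpha)(U+b_{\min})}$. A free first battery is covered by taking $b_{\min}=0$. We also show that the off-site ratio stated by Liao, Lu and Shen cannot hold in general with a free first battery, unless P = NP.

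**Keywords.** *Approximation algorithm, battery swap, electric vehicle, tour splitting, traveling salesman problem*

## 1 Introduction

An electric vehicle (EV) can extend its range by exchanging its battery at a station. Each exchange takes time and may require a detour, so a route planner must decide where to stop as well as where to drive. Liao, Lu and Shen [9] formalized this task as the *EV touring problem*: visit all cities and return to the origin, minimizing the time spent on driving and swapping. In their *on-site* model the cities are the stations. In their *off-site* model each city has a station nearby.

Their main approximation results are Theorems 5.2 and 5.5 and Table 1 of [9]. The on-site proof first selects optimal stops on a fixed tour, using circular-arc techniques for uniform swap times and dynamic programming otherwise. It then shows that two consecutive legs together exceed the range, and adds up these inequalities. The off-site proof uses a separate greedy procedure and two further lemmas. Its non-uniform case is treated by reference to [7].

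In this paper the stops are given by a formula. The number of batteries is read off from the largest value of the formula, and feasibility is checked directly. No optimal, greedy or minimal set of stops is needed, and no double counting.

**Our contribution.** Under the assumptions of the two models, recalled in Section 4, we obtain the following.

1. One short lemma and one calculation give the four ratios of [9]: on-site and off-site, uniform and non-uniform (Theorem 4.1). The first battery is paid for, as in the lower bound of [9]. The only outside result used is Christofides' theorem.

2. The stops are found in linear time once the tour and the nearest stations are known. In the off-site model, the origin may also be prescribed (Corollary 4.2).

3. If the first battery in the off-site model is free, we still obtain the factor $\frac32\cdot\frac{3+2\alpha}{1-2\alpha}$ announced in [9], provided that no swap takes longer than $U$. Under this convention, however, the ratio in Theorem 5.5 of [9] is unattainable in general unless P = NP (Proposition 4.3). That theorem therefore has to be read with the first battery paid for.

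## 2 Preliminaries

The closest predecessor of [9] is the *tour gas station problem* of Khuller, Malekian and Mestre [7], who repair a Christofides tour by adding trips to nearby stations. Sundar and Rathinam [11] extended this approach to asymmetric costs. In this line of work, trips are pruned until each one is necessary, and the remaining trips are counted by summing overlapping inequalities; see Lemma III.3 in the arXiv version of [11]. Asghar and Tokekar [1] gave a logarithmic ratio, independent of $\alpha$, for a related recharging problem. From [7, 9] we keep the initial tour, the detours to nearest stations and the lower bound on the optimum. What we replace is the selection and counting of the stops.

Splitting a tour into bounded parts is a classical technique in vehicle routing [3, 5, 8]. Rounding prefix sums is used in load balancing [10], and representing an interval by its midpoint is familiar from Gilbert–Moore codes [4]. Our rule combines these ideas. The additional ingredient is a shift by the longest edge, which avoids paying for one extra battery.

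We use the following theorem of Christofides [2]: *in a finite metric space, one can find in polynomial time a Hamiltonian cycle of length at most $3/2$ times the minimum.*

## 3 Fixed Tour Splitting

Let $P: v_0-v_1-\dots-v_n=v_0$ be a closed walk, and call $(v_{i-1},v_i)$ its edge $i$. Let $x_i$ be the length of $P$ from $v_0$ to $v_i$, so that $x_0=0$ and $L=x_n$ is the total length. Choose $v_0$ so that edge $n$ is a longest edge, and let $\lambda=x_n-x_{n-1}$ be its length.

Given $D>0$, assign to edge $i$ the label

$$\ell(i)=\max\left\{1,\ \left\lfloor \frac{x_{i-1}+x_i+\lambda}{D}\right\rfloor\right\}. \tag{1}$$

Up to a shift and a change of scale, this is the midpoint of the edge, rounded down. The labels are nondecreasing, so the edges with a given label form a subwalk. We call it a *piece*. Each piece will be driven on one battery.

**Lemma 3.1.** *If $L\ge D/2$, there are at most $2L/D$ pieces, and each piece is a single edge or has length less than $D$.*

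*Proof.* The numerator in (1) equals $2L$ for $i=n$, so all labels lie in $\{1,\dots,\lfloor 2L/D\rfloor\}$.

Consider a piece consisting of edges $i,\dots,j$ with $i<j$. Its length is $x_j-x_{i-1}$. If its label is $1$, then $2x_j\le x_{j-1}+x_j+\lambda<2D$. Otherwise the numerators for $i$ and $j$ differ by less than $D$, and $x_{j-1}\ge x_i$ gives

$$x_j-x_{i-1}\le (x_{j-1}+x_j)-(x_{i-1}+x_i)<D. \qquad\square$$

## 4 Electric Vehicle Touring

An instance consists of cities $V$, stations $F$, a capacity $U>0$, and symmetric travel times $w\ge0$ on $V\cup F$ that satisfy the triangle inequality. A battery taken at station $f$ has *price* $b(f)\ge0$, its swap time.

An *EV tour* is a closed walk that starts at a city with a full battery and visits all cities. It may swap batteries at stations, and it travels at most $U$ on each battery. Its cost is its length plus the prices of all batteries used. The origin is not prescribed unless we say so. Write $OPT$ for the minimum cost and $near(v)$ for a station nearest to $v$.

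The two models of [9] are as follows.

- **On-site.** Here $V=F$, all distances are at most $U$, and we put $\alpha=0$. The first battery is taken at the origin $v$, at price $b(v)$.
- **Off-site.** Every city has a station within $\alpha U$, where $0\le\alpha<1/2$, and all distances are less than $U/2$. We give the first battery a fixed price $b_0\ge0$, discussed in Section 4.2.

Let $b_{\min}$ and $b_{\max}$ be the least and greatest prices of a battery, including the first. Both models satisfy

$$w(v,near(v))\le\alpha U \quad (v\in V),\qquad w(p,q)\le(1-\alpha)U\quad (p,q\in V\cup F), \tag{2}$$

and we treat them together.

> **Algorithm 1:** Find an EV tour by rounding midpoints
>
> **Input:** an instance satisfying (2);
> **Output:** an EV tour;
>
> 1. Compute a Christofides cycle $P$ on $V$, and let $L$ be its length.
> 2. If $L\le U$, drive along $P$ on one battery, starting where the first battery is cheapest, and stop.
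> 3. Otherwise, split $P$ as in Section 3 with $D=(1-2\alpha)U$, and drive along it from $v_0$. Whenever a piece other than the last ends at a city $v_j$, go to $near(v_j)$, swap, and proceed directly to $v_{j+1}$.

Steps 2 and 3 take $O(|V|)$ arithmetic and rounding operations once the nearest stations are known. Let $SOL$ be the cost of the output.

**Theorem 4.1.** *For every instance satisfying (2) with $0\le\alpha<1/2$, and in particular in both models, Algorithm 1 returns an EV tour with $SOL\le\rho\cdot OPT$, where*

$$\rho=\frac{3(U+2\alpha U+2b_{\max})}{2(1-2\alpha)(U+b_{\min})}.$$

*Proof.* Let $T$ be the length of an optimal EV tour. This tour can be shortcut to a Hamiltonian cycle on $V$, and it uses at least $T/U$ batteries. Hence

$$L\le\frac32\,T \qquad\text{and}\qquad OPT\ge \frac{U+b_{\min}}{U}\,T. \tag{3}$$

If $L\le U$, we pay only for the cheapest first battery, so $SOL\le\frac32 OPT\le\rho\cdot OPT$. Now assume $L>U$, so that Lemma 3.1 applies.

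The battery for the piece with edges $i,\dots,j$ is used on a walk

$$p-v_i-\dots-v_j-q,$$

where $p$ is within $\alpha U$ of $v_{i-1}$ and $q$ is within $\alpha U$ of $v_j$. By the triangle inequality, this walk is at most $2\alpha U$ longer than the piece. If the piece is shorter than $D$, the walk has length at most $D+2\alpha U=U$. If the piece is a single edge, the walk is $p-v_j-q$, of length at most $(1-\alpha)U+\alpha U=U$. Thus the tour is feasible.

There are at most $2L/D$ pieces, and each adds at most $2\alpha U$ of travel and one battery. Therefore

$$SOL\le L+\frac{2L}{D}\,(2\alpha U+b_{\max})=\frac{U+2\alpha U+2b_{\max}}{(1-2\alpha)U}\,L\le\rho\cdot OPT,$$

where the last step is (3). $\square$

Table 1 lists the special cases. In the uniform rows, every battery has price $c$. The first four rows are the ratios of [9]. As $b_{\max}/U\to0$, every row tends to $\frac32\cdot\frac{1+2\alpha}{1-2\alpha}$, which is $\frac32$ in the on-site model.

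| Model | Cost | Ratio | Bound when $b_{\max}\le U$ |
|---|---|---|---|
| On-site | Uniform | $\frac{3U+6c}{2U+2c}$ | $\frac94$ |
| On-site | Non-uniform | $\frac{3U+6b_{\max}}{2U+2b_{\min}}$ | $\frac92$ |
| Off-site, first battery paid | Uniform | $\frac{3(U+2\alpha U+2c)}{2(1-2\alpha)(U+c)}$ | $\frac34\cdot\frac{3+2\alpha}{1-2\alpha}$ |
| Off-site, first battery paid | Non-uniform | $\frac{3(U+2\alpha U+2b_{\max})}{2(1-2\alpha)(U+b_{\min})}$ | $\frac32\cdot\frac{3+2\alpha}{1-2\alpha}$ |
| Off-site, first battery free | Either | $\frac{3(U+2\alpha U+2b_{\max})}{2(1-2\alpha)U}$ | $\frac32\cdot\frac{3+2\alpha}{1-2\alpha}$ |

Table 1: Special cases of Theorem 4.1

The proof of the main theorem is now complete. The next two subsections compare its conventions with those of [9].

### 4.1 On-site station EV touring

The case $\alpha=0$ is Theorem 5.2 of [9], where the algorithm also chooses the origin. That algorithm selects the cheapest stops on the same cycle, so our bound applies to it as well.

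In [9], distances are taken to be at most $U$ without loss of generality. Our proof permits the same reduction. Given a feasible instance, delete the edges longer than $U$, which no EV tour can use. Compute the Christofides cycle in the shortest-path metric of the remaining graph, and expand it into a closed walk $P$. Then (3) still holds, and every edge of $P$ has length at most $U$. For $\alpha=0$, the proof needs nothing more.

### 4.2 Off-site station EV touring

The off-site procedure of [9] can start at any city. Ours can too, and the labels become simpler.

**Corollary 4.2.** *In the off-site model, the ratio $\rho$ is also achieved when the origin is prescribed.*

*Proof.* Let $v_0$ be the origin, start there in Step 2 as well, and replace (1) by $\ell(i)=\max\{1,\lfloor 2x_i/D\rfloor\}$. For $L>U$ there are again at most $2L/D$ pieces. A piece with label $1$ is shorter than $D$, so it is feasible as before. Any other piece, with edges $i,\dots,j$, has $x_j-x_i<D/2$. Its walk $p-v_i-\dots-v_j-q$ is therefore shorter than $U/2+D/2+\alpha U=U$. The cost calculation is unchanged. $\square$

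It remains to discuss $b_0$. In [9] the off-site vehicle starts fully charged. The ratio of Theorem 5.5 there, however, is the one obtained by combining the upper bounds displayed before it with Equation (3) of [9]. That equation charges the optimum one swap for every battery, including the first.

This accounting corresponds to $b_0=c$ in the uniform case. In general it corresponds to any $b_0$ between the least and greatest swap times. Theorem 4.1 then gives exactly the off-site ratios of [9].

If the first battery is free, then $b_0=b_{\min}=0$, and we obtain the last row of Table 1. We do not prove the ratio of Theorem 5.5 under this convention, and the next proposition shows why.

**Proposition 4.3.** *Suppose that the first battery is free and every swap takes time $c$. Unless P = NP, no polynomial time algorithm achieves the ratio $\frac{3(U+2\alpha U+2c)}{2(1-2\alpha)(U+c)}$ on all off-site instances.*

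*Proof.* Let $H$ be a graph on $n\ge15$ vertices. Take its vertices as cities, at distance $1$ if adjacent and $2$ otherwise. Add one station at distance $1$ from every city, and set $U=n$ and $c=2n$. This is an off-site instance with $\alpha=1/n$, and the stated ratio equals $\frac{5n+2}{2n-4}<3$.

Every EV tour has length at least $n$, so a tour with a swap costs at least $3n$. A tour without a swap has length at most $n$, so it is a Hamiltonian cycle of $H$. If $H$ is Hamiltonian, then $OPT=n$, and the algorithm returns a tour of cost less than $3n$. It therefore finds a Hamiltonian cycle whenever one exists, and deciding this is NP-complete [6]. $\square$

The discrepancy is only additive. The output of Algorithm 1 does not depend on $b_0$, so we may apply Theorem 4.1 with $b_0=c$. For the costs with a free first battery, this gives $SOL+c\le\rho\,(OPT+c)$, where $\rho$ is the ratio of Theorem 5.5 of [9].

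## 5 Concluding Remarks

The approximation ratios of [9] follow from a single rounding rule, with the first battery accounted for as in Section 4.2. The exact path and fixed tour algorithms of [9] are of separate interest, and we have neither used nor reproved them.

Christofides' theorem enters only through the inequality $L\le\frac32T$. Any $\gamma$-approximation for the metric traveling salesman problem can be used instead, and multiplies $\rho$ by $2\gamma/3$.
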